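\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Effect of Normalization on a Competitive Equilibrium with Substitutes, with Applications to Matching and Discrete Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The balanced supply systems of \citet{CCGW} have a curve of equilibrium prices, from which a normalization selects one point. We ask how the allocation changes along this curve. Suppose that each agent's supply is balanced, satisfies weak substitutes, and depends only on differences between prices weighted by that agent's own constant slopes. Under regularity conditions, we show that raising the normalization either leaves the allocation unchanged or strictly raises an explicit linear index of it. The index has the same infimum and supremum over normalizations as over all bounded shifts in the agents' tastes. In logit matching models with full assignment, arbitrarily small proportional taxes can therefore make the normalization carry the matching from perfectly negative to perfectly positive sorting in the limit, whatever the systematic preferences. We also treat nonlinear bargaining frontiers, for logit matching functions that increase from zero to infinity in each argument. The effect of the normalization on log match counts is bounded uniformly over populations if and only if the model is within a bounded distance of a transferable utility model with rescaled utilities. With convex bargaining sets, the effect is either zero or unbounded.
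\end{abstract}

\section{Introduction}

We study the allocations that underlie the solutions of a supply system
\begin{equation}\label{eq:system}
Q(p)=q ,
\end{equation}
where $p$ and $q$ are vectors of prices and quantities indexed by a finite set of goods $\Z$. Goods are substitutes and total supply is the same at all prices. One equation is therefore redundant. \citet{CCGW} (CCGW hereafter) give conditions under which the solutions form an increasing curve, and they close the system with a normalization $\psi(p)=K$. All prices rise with $K$, while aggregate supply stays at $q$.

In applications, the object of interest is often more detailed than $q$: who marries whom, or which consumers buy which product. With transferable utility (TU) or additive random utility, this allocation does not depend on $K$. In the models for which the theory of CCGW is most useful, it may. We ask in which direction the normalization moves the allocation, how far it can move it, and when it can be ignored.

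{\bf Contributions.}
The paper contains four results. First, we find the direction. Suppose that agent $i$ responds only to differences between the weighted prices $\beta^i_zp_z$, and let $q^i_z$ be her supply of good $z$. Under the assumptions of section~\ref{sec:general}, the index
\[
T=\sum_i\sum_z q^i_z\log\beta^i_z
\]
rises with $K$, strictly so unless the allocation is unchanged (theorem~\ref{thm:direction}). No differentiability is needed, and $Q$ need not be a gradient.

Second, we find the magnitude in the same setting. As $K\to\pm\infty$, the index tends to the supremum and the infimum that could be reached by shifting every agent's taste for every good separately (theorem~\ref{thm:magnitude}). Hence, if the normalization matters at all, it moves the index over this whole range, apart perhaps from the endpoints. An observed value of the index can then take the place of the normalization.

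Third, we apply these theorems to logit matching with linear bargaining frontiers and to discrete choice with random slopes. In both cases the limits of the index are the values of two opposite optimal transport problems, in which the additive part of preferences plays no role (corollaries~\ref{cor:linear} and~\ref{cor:choice}). For matching, this description of the limits extends to nonlinear frontiers with finite nonzero asymptotic slopes (theorem~\ref{thm:limits}).

Finally, we consider every logit model with imperfectly transferable utility (ITU) that meets the assumption of CCGW on matching functions. The normalization is irrelevant for all populations exactly when the model is TU up to a rescaling of each type's utility. Its effect on log match counts is bounded over all populations exactly when the model is within a bounded distance of such a model. If bargaining sets are convex, there is no intermediate case (theorem~\ref{thm:rigidity}).

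{\bf Related Literature.}
We draw on three bodies of work. The first concerns inversion and normalization. \citet{BGH} prove uniqueness under connected substitutes for a fixed normalization. CCGW add existence and the monotonicity of prices in $K$. They remark that a common shift of the fixed effects preserves the matching only under TU, which leaves open whether a nonlinear adjustment can preserve it. \citet{BGHOS} note that the normalization is innocuous in additive random utility models and need not be otherwise. \citet{Gao} gives a general invariance criterion for a counterfactual to be free of a normalization. To our knowledge, the direction and size of the effect on the allocation have not been determined before. Our use of a moment to close the model is in the spirit of \citet{Birch}. The linear matching model is an exponential map of the kind for which \citet{MHR} give abstract criteria of bijectivity. We exhibit a moment that makes it bijective, and our general results do not use the exponential form.

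The second concerns ITU matching. We work with the matching functions of \citet{GKW}. \citet{LN} and \citet{NS} give conditions for assortative matching without taste shocks, and \citet{DGJK} study the effect of changing tax rates. We hold preferences, taxes and populations fixed, and move along the equilibria of one market.

The third concerns optimal transport with a logarithmic objective. Building on \citet{GS}, \citet{Schumacher} shows that efficient allocations with linear utilities and prescribed margins solve such a problem. \citet{Navas} obtains one for homothetic consumers. These results explain the logarithm in our index, and describe economies that correspond to the ends of our curve. Our convergence result resembles that of \citet{CS} for entropic regularization, although our curve is not defined by a convex program.

Some ingredients of the proofs also have precedents. Proposition~\ref{prop:flow} is a version of the comparison behind the moment inequalities of \citet{PP}. For smooth systems, the derivative of the index has the form of the entropy production of a Markov chain \citep{Schnakenberg}. The proof of theorem~\ref{thm:rigidity} starts from an approximate form of the closure conditions of additive utility theory \citep{Debreu}, and uses the stability theorem of \citet{Hyers}.

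{\bf Organization of the paper.}
Section~\ref{sec:general} states the general results. Section~\ref{sec:matching} treats matching and section~\ref{sec:choice} treats discrete choice. Section~\ref{sec:conclusion} discusses the scope of the results. An auxiliary proposition and the proofs are in the appendix.

\section{General Framework}\label{sec:general}

Let $|\Z|\geq2$ and fix a good $0\in\Z$. For $B\subseteq\Z$, write $Q_B=\sum_{z\in B}Q_z$ and $q_B=\sum_{z\in B}q_z$. Products, ratios and logarithms of vectors are taken coordinate by coordinate. We write $e_z$ for the unit vectors, and $p\ll p'$ if $p_z<p'_z$ for all $z$.

\begin{assumption}\label{ass:aggregate}
The map $Q:\R^\Z\to\R^\Z$ is continuous, $Q_\Z(p)=q_\Z$ for all $p$, and:

$(i)$ $Q_z$ is nonincreasing in $p_{z'}$ for $z'\neq z$;

$(ii)$ for every nonempty $B\subsetneq\Z$, $Q_B$ falls strictly when all prices outside $B$ rise strictly and those in $B$ are fixed;

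$(iii)$ for every nonempty $B\subsetneq\Z$ and any fixed prices in $B$, we have $Q_B<q_B$ when all other prices are large enough, and $Q_B>q_B$ when they are all small enough.
\end{assumption}

These are weak substitutes, a weak form of connected strict substitutes, and the pivotal substitutes property of CCGW. The next lemma is essentially their description of the equilibrium set. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:curve}
Under assumption~\ref{ass:aggregate}, for each $K\in\R$ system~\eqref{eq:system} has exactly one solution $p(K)$ with $p_0(K)=K$. Each map $K\mapsto p_z(K)$ is an increasing homeomorphism of $\R$.
\end{lemma}
\begin{proof}See appendix~\ref{pf:curve}.\end{proof}

Any continuous $\psi$ that rises strictly when all prices do merely relabels the points of this curve. We therefore use the normalization $p_0=K$ throughout.

We next describe the agents behind $Q$.

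\begin{definition}[Additive system]
A map $S:\R^\Z\to\R^\Z$ is an additive system if $\sum_zS_z$ is constant, $S_z(u)$ is nonincreasing in $u_{z'}$ for $z'\neq z$, and $S(u+t1_\Z)=S(u)$ for all $u$ and all $t\in\R$.
\end{definition}

\begin{assumption}\label{ass:agents}
There is a measure space of agents $(I,\nu)$ such that
\[
Q(p)=\int Q^i(p)\,d\nu(i),\qquad Q^i(p)=S^i(\beta^ip),
\]
where $S^i$ is an additive system and $\beta^i\gg0$ is a vector of slopes. One of the following holds:

$(a)$ $I$ is finite, $\nu$ is the counting measure, and each $S^i$ is continuous;

$(b)$ $\nu$ is finite, $(i,u)\mapsto S^i(u)$ is measurable and bounded, $\log\beta^i$ is integrable, and for each $p$, almost every $Q^i$ is continuous at $p$.
\end{assumption}

Agent $i$ does not react when prices move in the direction $1/\beta^i$. Since this direction differs across agents, a rise in prices that preserves aggregate supply may still reallocate it.

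\begin{definition}[Slope index]
The slope index of an allocation $\mathbf q=(q^i)_{i\in I}$ is
\[
\mathcal T(\mathbf q)=\int\sum_{z\in\Z}q^i_z\log\beta^i_z\,d\nu(i).
\]
We write $q^i(K)=Q^i(p(K))$ for the equilibrium allocation and $T(K)$ for its index.
\end{definition}

The function $T$ is continuous, by dominated convergence in case $(b)$. We identify allocations that agree for almost every agent.

\subsection{Direction}

\begin{theorem}\label{thm:direction}
Let assumptions~\ref{ass:aggregate} and~\ref{ass:agents} hold, and let $K<K'$. Then:

$(i)$ $T(K)\leq T(K')$, with equality if and only if the two allocations coincide;

$(ii)$ in case $(a)$, there is a constant $\gamma>0$, depending only on the slopes, such that
\[
T(K')-T(K)\geq\gamma\sum_{i\in I}\|q^i(K')-q^i(K)\|_1 .
\]
\end{theorem}
\begin{proof}See appendix~\ref{pf:direction}.\end{proof}

The idea is as follows. When prices rise by $d\gg0$, agent $i$ shifts supply toward goods with a larger $\beta^i_zd_z$, and so toward goods with a larger $\log\beta^i_z+\log d_z$. The terms $\log d_z$ cancel in the aggregate, because the total supply of each good is unchanged. One consequence is that the equilibrium never returns to an allocation it has left.

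\subsection{Magnitude}

We measure the effect of the normalization against that of arbitrary changes in tastes.

\begin{definition}[Attainable allocation]
An allocation is attainable if $\int q^i\,d\nu=q$ and $q^i=Q^i(p^i)$ for some bounded measurable family of personal prices $p^i\in\R^\Z$. Let $\underline T$ and $\overline T$ be the infimum and supremum of the index over attainable allocations.
\end{definition}

Facing personal prices $p^i$ is the same as facing zero prices with the shifted tastes $S^i(\,\cdot+\beta^ip^i)$. The attainable allocations are thus the equilibrium allocations of all economies obtained by taste shifts that are bounded in price units. Such shifts leave $\underline T$ and $\overline T$ unchanged. In case $(a)$, these two numbers may be infinite.

\begin{theorem}\label{thm:magnitude}
Under assumptions~\ref{ass:aggregate} and~\ref{ass:agents},
\[
\lim_{K\to-\infty}T(K)=\underline T\qquad\text{and}\qquad\lim_{K\to+\infty}T(K)=\overline T .
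\]
In case $(a)$, the allocation converges at each end where the limit of $T$ is finite.
\end{theorem}
\begin{proof}See appendix~\ref{pf:magnitude}.\end{proof}

Together, the two theorems give an existence and uniqueness result that involves no normalization.

\begin{corollary}\label{cor:inversion}
Let assumptions~\ref{ass:aggregate} and~\ref{ass:agents} hold. If $\underline T=\overline T$, the allocation does not depend on $K$. Otherwise, for each $t\in(\underline T,\overline T)$, exactly one equilibrium allocation has index $t$.
\end{corollary}
\begin{proof}See appendix~\ref{pf:inversion}.\end{proof}

Since $T$ is continuous and monotone, this allocation can be computed by the dichotomy algorithm of CCGW, with the index in place of $\psi$.

\section{Application 1: Matching Models with Full Assignment}\label{sec:matching}

\subsection{Framework}

Let $\X$ and $\Y$ be disjoint finite sets of types, each with at least two elements. A \emph{population} is a pair of strictly positive vectors $(n,m)$ with $\sum_xn_x=\sum_ym_y$. Let $\mathcal M(n,m)$ be the set of nonnegative matrices with row sums $n$ and column sums $m$. An equilibrium consists of fixed effects $(a,b)$ for which the matrix
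\[
\mu_{xy}=M_{xy}(a_x,b_y)=\exp L_{xy}(a_x,b_y)
\]
belongs to $\mathcal M(n,m)$.

\begin{assumption}\label{ass:matching}
For every pair $xy$, the function $L_{xy}:\R^2\to\R$ is continuous and:

$(i)$ in each argument, with the other fixed, it is strictly increasing and onto $\R$;

$(ii)$ $L_{xy}(a+t,b+t)=L_{xy}(a,b)+t$ for all $a,b,t$.
\end{assumption}

Part $(i)$ is the assumption of CCGW on matching functions. Part $(ii)$ holds in the logit-ITU model of \citet{GKW}. There $L_{xy}(a,b)=-D_{xy}(-a,-b)$, where $D_{xy}(u,v)$ is the least $t$ for which $(u-t,v-t)$ lies in the bargaining set of the pair. If that set is convex, then $L_{xy}$ is concave.

As in CCGW, put $\Z=\X\cup\Y$, $p_x=-a_x$, $p_y=b_y$, $q_x=-n_x$, $q_y=m_y$, and
\[
Q_x(p)=-\sum_yM_{xy}(-p_x,p_y),\qquad Q_y(p)=\sum_xM_{xy}(-p_x,p_y).
\]
This system satisfies assumption~\ref{ass:aggregate} for every population (appendix~\ref{pf:linear}, step 1). We write $\mu(K)$ for the equilibrium matching. A larger $K$ favors side $\X$.

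\begin{definition}[Linear and rescaled TU models]
The model is linear if
\[
L_{xy}(a,b)=\Phi_{xy}+\theta_{xy}a+(1-\theta_{xy})b,\qquad 0<\theta_{xy}<1 .
\]
Its log rate of transfer is
\begin{equation}\label{eq:c}
c_{xy}=\log\frac{1-\theta_{xy}}{\theta_{xy}} .
\end{equation}
It is a rescaled TU model if, in addition, $c$ is separable, meaning that $c_{xy}=\log\lambda_x-\log\lambda_y$ for some positive numbers $(\lambda_z)_{z\in\Z}$.
\end{definition}

In a rescaled TU model, each frontier has the form $u/\lambda_x+v/\lambda_y=\text{constant}$. The matching function of \citet{ChooSiow} is the case $\theta_{xy}=1/2$.

\subsection{The Effect of Normalization}

We begin with linear models. Write $c\cdot\mu=\sum_{xy}c_{xy}\mu_{xy}$.

\begin{corollary}\label{cor:linear}
Consider a linear model and any population. If the model is rescaled TU, then $\mu(K)$ is constant. Otherwise:

$(i)$ the map $K\mapsto c\cdot\mu(K)$ is an increasing homeomorphism from $\R$ onto
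\[
J=\Big(\min_{\mu\in\mathcal M(n,m)}c\cdot\mu,\ \max_{\mu\in\mathcal M(n,m)}c\cdot\mu\Big);
\]

$(ii)$ $\mu(K)$ converges to a maximizer of $c\cdot\mu$ on $\mathcal M(n,m)$ as $K\to+\infty$, and to a minimizer as $K\to-\infty$.
\end{corollary}
\begin{proof}See appendix~\ref{pf:linear}.\end{proof}

Neither $J$ nor the two transport problems depend on $\Phi$. For nonlinear frontiers, the same problems arise from the asymptotic slopes.

\begin{theorem}\label{thm:limits}
Let assumption~\ref{ass:matching} hold and fix a population. Suppose that, for all $xy$, $L_{xy}(\xi,0)/\xi\to\theta_{xy}\in(0,1)$ as $\xi\to-\infty$ (resp.\ $+\infty$), and define $c$ by~\eqref{eq:c}. Then every limit point of $\mu(K)$ as $K\to+\infty$ (resp.\ $-\infty$) maximizes (resp.\ minimizes) $c\cdot\mu$ on $\mathcal M(n,m)$.
\end{theorem}
\begin{proof}See appendix~\ref{pf:limits}.\end{proof}

We now drop all restrictions on slopes. Define the \emph{sensitivity} of the model as
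\[
R=\sup\big|\log\mu_{xy}(K')-\log\mu_{xy}(K)\big|\in[0,+\infty],
\]
where the supremum is over populations, pairs $xy$, and normalizations $K,K'$. Preferences and bargaining sets are held fixed.

\begin{theorem}\label{thm:rigidity}
Under assumption~\ref{ass:matching}:

$(i)$ $R=0$ if and only if the model is rescaled TU;

$(ii)$ $R<\infty$ if and only if there is a rescaled TU model $L^0$ such that every difference $L_{xy}-L^0_{xy}$ is bounded on $\R^2$;

$(iii)$ if every $L_{xy}$ is concave, as it is with convex bargaining sets, then $R=0$ or $R=\infty$.
\end{theorem}
\begin{proof}See appendix~\ref{pf:rigidity}.\end{proof}

The main step is necessity in $(ii)$. Take a $2\times2$ block of the matching. If $R$ is finite, three of its cells approximately determine the fourth, through a relation that is the same for all normalizations. We may therefore evaluate this relation at any normalization, and we choose one that puts a given pair where its matching function is most responsive. This shows that the relation has nearly constant increments, which forces the frontiers to be nearly straight.

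\subsection{Examples}

\noindent\textbf{a) Proportional taxes.}
A worker $x$ who receives the wage $w$ from a firm $y$ obtains $\alpha_{xy}+(1-\tau_{xy})w$, and the firm obtains $\gamma_{xy}-w$, where $\tau_{xy}<1$. The model is linear, with $\theta_{xy}=1/(2-\tau_{xy})$ and $c_{xy}=\log(1-\tau_{xy})$. Suppose that types are ordered and that $c$ is strictly supermodular. The unique maximizer and minimizer of $c\cdot\mu$ are then the perfectly positive and perfectly negative assortative matchings \citep{Hoffman}. By corollary~\ref{cor:linear}, these are the two limits of $\mu(K)$. This holds for all $\alpha$ and $\gamma$, however small the tax rates are.

\medskip
\noindent\textbf{b) Two types on each side.}
Take unit masses and $0<\epsilon<1$. Let $(\Phi_{xy},\theta_{xy})$ equal $(\phi,\frac{1-\epsilon}2)$ on the diagonal and $(-\phi,\frac{1+\epsilon}2)$ off it. The equilibria have $a_1=a_2=a$ and $b_1=b_2=b$. In terms of the mean price $\kappa=(b-a)/2$,
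\[
\log(\mu_{11}/\mu_{12})=2(\phi+\epsilon\kappa).
\]
The normalization acts exactly like the taste parameter $\phi$. A smaller departure $\epsilon$ from TU slows its effect but does not reduce its range.

\medskip
\noindent\textbf{c) Arbitrary paths.}
Let $K\mapsto\tilde\mu(K)$ be any path of positive matrices in $\mathcal M(n,m)$ whose log entries are $\frac12$-Lipschitz, and put
\[
L_{xy}(a,b)=\frac{a+b}2+\log\tilde\mu_{xy}\Big(\frac{b-a}2\Big).
\]
Assumption~\ref{ass:matching} holds, and $a_x=-K$, $b_y=K$ is an equilibrium with matching $\tilde\mu(K)$. The path may be periodic. Theorem~\ref{thm:direction} thus cannot be extended to all nonlinear frontiers.

\medskip
\noindent\textbf{d) Exponentially transferable utility.}
Let $M_{xy}(a,b)=k_{xy}/(e^{-a}+e^{-b})$ with $k_{xy}>0$. In any equilibrium, $k_{xy}/\mu_{xy}$ is the sum of a term in $x$ and a term in $y$. Two equilibria for the same population therefore satisfy
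\[
\sum_{xy}k_{xy}(\mu'_{xy}-\mu_{xy})(1/\mu'_{xy}-1/\mu_{xy})=0,
\]
which gives $\mu'=\mu$. The model is not linear, but $M_{xy}$ is bounded in each argument. So the word ``onto'' in assumption~\ref{ass:matching} is needed for theorem~\ref{thm:rigidity}.

\subsection{Identification}

Fix the parameters $(\Phi,\theta)$ of a linear model that is not rescaled TU. Let $\hat\mu$ be an observed matching with positive entries and margins $(\hat n,\hat m)$. It lies in the relative interior of $\mathcal M(\hat n,\hat m)$, so $c\cdot\hat\mu\in J$. By corollary~\ref{cor:linear}, the system
\[
\sum_yM_{xy}(a_x,b_y)=\hat n_x,\qquad\sum_xM_{xy}(a_x,b_y)=\hat m_y,\qquad\sum_{xy}c_{xy}M_{xy}(a_x,b_y)=c\cdot\hat\mu
\]
has exactly one solution $(a,b)$. Given the parameters, one moment thus identifies $K$. This system can serve as the inner loop of a nested estimator without a value of $K$ being imposed. It is solvable for every $\Phi$, so the margins and $c\cdot\hat\mu$ alone place no restriction on $\Phi$ when $K$ is unknown.

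\section{Application 2: Discrete Choice Models}\label{sec:choice}

\subsection{Framework}

A consumer of type $(\beta,\varepsilon)$ chooses the good $z\in\Z$ that maximizes $\beta_z\delta_z+\varepsilon_z$. Ties are broken by a fixed order on $\Z$. Let $\sigma(\delta)$ be the vector of market shares. The demand inversion problem is $\sigma(\delta)=s$, where $s\gg0$ sums to one. For instance, $-\delta_z$ may be the waiting time on route $z$, and $\beta_z$ the cost to a traveler of time spent on that route.

\begin{assumption}\label{ass:choice}
The slopes satisfy $\beta\gg0$ and $\E|\log\beta_z|<\infty$ for all $z$. Conditional on $\beta$, the vector $\varepsilon$ has a strictly positive density on $\R^\Z$.
\end{assumption}

An \emph{assignment} is a measurable function $\zeta$ from types to goods with $\Pr(\zeta=z)=s_z$ for all $z$.

\subsection{The Effect of Normalization}

\begin{corollary}\label{cor:choice}
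Under assumption~\ref{ass:choice}, for each $K$ there is one solution of $\sigma(\delta)=s$ with $\delta_0=K$. Let $\zeta_K$ be the resulting assignment.

$(i)$ If every ratio $\beta_z/\beta_0$ is almost surely constant, $\zeta_K$ does not depend on $K$.

$(ii)$ Otherwise, $K\mapsto\E\log\beta_{\zeta_K}$ is an increasing homeomorphism from $\R$ onto the open interval between the infimum and the supremum of $\E\log\beta_\zeta$ over all assignments.

$(iii)$ If $\beta_z/\beta_{z'}$ has an atomless law for all $z\neq z'$, there is $v\in\R^\Z$ such that
\[
\Pr\Big(\zeta_K=\arg\max_z\,(\log\beta_z+v_z)\Big)\to1\quad\text{as }K\to+\infty .
\]
\end{corollary}
\begin{proof}See appendix~\ref{pf:choice}.\end{proof}

In case $(iii)$, choices in the limit depend on the slopes alone, although market shares are the same for every $K$.

\subsection{Identification}

Suppose that the distribution of types is known and that the slopes are known functions of observed consumer characteristics. Data on individual choices then reveal the mean log slope of the chosen good. In case $(ii)$, this number and the market shares determine the whole vector $\delta$, including its level. A condition such as $\delta_0=0$ is then a testable restriction.

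\section{Conclusion}\label{sec:conclusion}

With constant slopes, the normalization moves the allocation in a definite direction, and it can move the slope index as far as bounded changes in tastes can. Among logit-ITU models satisfying assumption~\ref{ass:matching}, only rescaled TU models are free of it for all populations. Two limits of scope should be kept in mind. Monotonicity can fail for nonlinear frontiers, as example c) shows. Theorem~\ref{thm:rigidity} takes a supremum over populations, whereas corollary~\ref{cor:linear} and theorem~\ref{thm:limits} hold for each population separately.

\appendix

\section{Additional Results}

The following proposition is used in the proofs of theorems~\ref{thm:direction} and~\ref{thm:magnitude}.

\begin{proposition}\label{prop:flow}
Let $S$ be an additive system, let $u,h\in\R^\Z$ with $h\gg0$, and put $\Delta=S(u+h)-S(u)$. There are numbers $f(z,z')\geq0$, positive only if $h_{z'}>h_z$, such that
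\[
\Delta=\sum_{z,z'}f(z,z')(e_{z'}-e_z).
\]
In particular, $\Delta\cdot\log h\geq0$, with equality if and only if $\Delta=0$.
\end{proposition}
\begin{proof}See appendix~\ref{pf:flow}.\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:flow}}\label{pf:flow}

Let $t_1<\dots<t_k$ be the distinct values of the entries of $h$. Put $u^j_z=u_z+\min(h_z,t_j)$, so that $S(u^1)=S(u)$ and $u^k=u+h$. Then $\Delta$ is the sum of the vectors $\Delta^j=S(u^{j+1})-S(u^j)$ for $j<k$.

Going from $u^j$ to $u^{j+1}$ raises the coordinates in $A_j=\{z:h_z>t_j\}$ by a common amount. Hence $\Delta^j_z\leq0$ for $z\notin A_j$. By translation invariance, the move has the same effect as lowering the coordinates outside $A_j$ by that amount. Hence $\Delta^j_z\geq0$ for $z\in A_j$. The entries of $\Delta^j$ sum to zero, so $\Delta^j$ is a nonnegative combination of the vectors $e_{z'}-e_z$ with $z\notin A_j$ and $z'\in A_j$. Adding over $j$ gives $f$.

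Finally, $\Delta\cdot\log h=\sum f(z,z')\log(h_{z'}/h_z)$. This is nonnegative, and it is zero only if $f=0$.

\subsection{Proof of Lemma~\ref{lem:curve}}\label{pf:curve}

\underline{Step 1: existence.} Fix $p_0=K$ and an integer $N\geq1$. Apply Brouwer's theorem to the map that sends $(p_z)_{z\neq0}$ to the projection of $(p_z+q_z-Q_z(p))_{z\neq0}$ on $[-N,N]^{\Z\setminus\{0\}}$. At a fixed point $p^N$, for $z\neq0$, we have $Q_z\leq q_z$ if $p^N_z>-N$, and $Q_z\geq q_z$ if $p^N_z<N$.

Pass to a subsequence that converges in $[-\infty,+\infty]^\Z$. Suppose that the set $A$ of coordinates tending to $+\infty$ is nonempty, and let $B=\Z\setminus A$, which contains $0$. For large $N$ we have $Q_A(p^N)\leq q_A$, so $Q_B(p^N)\geq q_B$. Since $Q_B=q_\Z-Q_A$ is nondecreasing in the prices in $B$, this remains true when those prices are replaced by a fixed upper bound. That contradicts assumption~\ref{ass:aggregate}$(iii)$. By symmetry, no coordinate tends to $-\infty$. So for large $N$ in the subsequence the fixed point is interior, and it solves~\eqref{eq:system}.

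\underline{Step 2: order.} Let $p,p'$ be solutions, and suppose that $B=\{z:p'_z\leq p_z\}$ is nonempty and different from $\Z$. Write $p\vee p'$ for their coordinatewise maximum. By assumption~\ref{ass:aggregate}$(ii)$,
\[
q_B=Q_B(p')\leq Q_B(p\vee p')<Q_B(p)=q_B,
\]
which is impossible. Exchanging $p$ and $p'$, we conclude that $p=p'$, $p\ll p'$ or $p'\ll p$. Thus $p(K)$ is unique and strictly increasing. Step 1 applies with any good in the role of $0$, so each $p_z(\cdot)$ is onto $\R$, and hence continuous.

\subsection{Proof of Theorem~\ref{thm:direction}}\label{pf:direction}

\underline{Part $(i)$.} Put $d=p(K')-p(K)\gg0$ and $\Delta^i=q^i(K')-q^i(K)$. Since $\int\Delta^i\,d\nu=0$,
\[
T(K')-T(K)=\int\Delta^i\cdot\log\beta^i\,d\nu=\int\Delta^i\cdot\log(\beta^id)\,d\nu .
\]
Apply proposition~\ref{prop:flow} to $S^i$ with $u=\beta^ip(K)$ and $h=\beta^id$. The last integrand is nonnegative, and it vanishes exactly when $\Delta^i=0$.

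\underline{Part $(ii)$.} Let $f^i$ be given by the same application of proposition~\ref{prop:flow}. Consider the directed multigraph on $\Z$ with one arc $(i,z,z')$ from $z$ to $z'$ for each agent $i$ and each $z\neq z'$. As $\sum_i\Delta^i=0$, the numbers $f^i(z,z')$ form a circulation. It is therefore a sum of flows of size $f_C>0$ around simple directed cycles $C$.

Define the gain of any simple cycle by $G(C)=\sum_{(i,z,z')\in C}\log(\beta^i_{z'}/\beta^i_z)$. For a cycle in the decomposition, the factors $d_z$ telescope, so
\[
G(C)=\sum_{(i,z,z')\in C}\log\frac{\beta^i_{z'}d_{z'}}{\beta^i_zd_z}>0 .
\]
There are finitely many simple cycles. Let $G_0$ be the smallest positive gain among them, or $1$ if there is none. Then
\[
T(K')-T(K)=\sum_Cf_CG(C)\geq G_0\sum_Cf_C,\qquad\sum_i\|\Delta^i\|_1\leq2|\Z|\sum_Cf_C .
\]
We may take $\gamma=G_0/(2|\Z|)$.

\subsection{Proof of Theorem~\ref{thm:magnitude}}\label{pf:magnitude}

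Equilibrium allocations are attainable, so $T(K)\leq\overline T$. By theorem~\ref{thm:direction}, $T(K)$ has a limit $T_\infty\leq\overline T$ as $K\to+\infty$. If $T_\infty=+\infty$ there is nothing to prove at this end, so assume that it is finite.

\underline{Step 1: boundedness.} In case $(a)$, theorem~\ref{thm:direction}$(ii)$ shows that the allocation satisfies the Cauchy criterion as $K\to+\infty$. It therefore converges, and is bounded for large $K$. In case $(b)$, it is bounded by assumption.

\underline{Step 2: comparison.} Let $\mathbf q$ be attainable with personal prices $|p^i_z|\leq N$. Write $p=p(K)$ and $\Delta^i=q^i(K)-q^i$. By lemma~\ref{lem:curve}, $\min_zp_z>2N$ for large $K$. Proposition~\ref{prop:flow}, with $u=\beta^ip^i$ and $h=\beta^i(p-p^i)$, gives
\[
\Delta^i\cdot\big[\log\beta^i+\log p+\log(1-p^i/p)\big]\geq0 .
\]
Integrate, using $\int\Delta^i\,d\nu=0$ and $|\log(1-r)|\leq2|r|$ for $|r|\leq\frac12$. We obtain
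\[
T(K)\geq\mathcal T(\mathbf q)-\frac{2N}{\min_zp_z(K)}\int\|\Delta^i\|_1\,d\nu .
\]
By step 1 and lemma~\ref{lem:curve}, the last term tends to zero. So $T_\infty\geq\mathcal T(\mathbf q)$ for every attainable $\mathbf q$, and $T_\infty=\overline T$.

\underline{Step 3: the other end.} Replace $S^i(u)$ by $-S^i(-u)$ and $q$ by $-q$. Both assumptions are preserved. The new equilibrium curve is $-p(-K)$, its index is $-T(-K)$, and the attainable allocations change sign. The argument above now gives the claims for $K\to-\infty$.

\subsection{Proof of Corollary~\ref{cor:inversion}}\label{pf:inversion}

By theorem~\ref{thm:magnitude} and continuity, $T$ takes every value in $(\underline T,\overline T)$. If $\underline T=\overline T$, it is constant. By theorem~\ref{thm:direction}$(i)$, equilibria with the same index have the same allocation.

\subsection{Proof of Corollary~\ref{cor:linear}}\label{pf:linear}

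\underline{Step 1: assumption~\ref{ass:aggregate}.} This step applies to every model that satisfies assumption~\ref{ass:matching}. Continuity, balance and weak substitutes are immediate. For nonempty $B\subsetneq\Z$,
\[
Q_B(p)=\sum_{x\notin B,\,y\in B}M_{xy}(-p_x,p_y)-\sum_{x\in B,\,y\notin B}M_{xy}(-p_x,p_y).
\]
At least one sum is nonempty. Raising all prices outside $B$ strictly lowers every term of the first sum and strictly raises every term of the second. This gives assumption~\ref{ass:aggregate}$(ii)$.

As those prices tend to $+\infty$, the first sum tends to zero, and the second tends to $+\infty$ unless it is empty. If it is empty, then $B\subseteq\Y$ or $\Y\subseteq B$, and in both cases $q_B>0$. So eventually $Q_B<q_B$. Exchanging the roles of the two sums gives the other half of assumption~\ref{ass:aggregate}$(iii)$.

\underline{Step 2: assumption~\ref{ass:agents}.} In a linear model, treat each pair $xy$ as an agent with
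\[
S^{xy}(u)=\exp(\Phi_{xy}+u_y-u_x)\,(e_y-e_x),\qquad\beta^{xy}_x=\theta_{xy},\qquad\beta^{xy}_y=1-\theta_{xy},
\]
and all other slopes equal to one. Each $S^{xy}$ is a continuous additive system, and the resulting aggregate supply is $Q$. The index of a matching $\mu$ is $c\cdot\mu$. Personal prices can give $\mu_{xy}$ any positive value, so the attainable matchings are the positive matrices in $\mathcal M(n,m)$. These are dense in $\mathcal M(n,m)$. Hence $\underline T$ and $\overline T$ are the minimum and maximum of $c\cdot\mu$ on that set.

\underline{Step 3: conclusion.} If $c$ is separable, then $c\cdot\mu$ is constant on $\mathcal M(n,m)$, and corollary~\ref{cor:inversion} applies. Conversely, suppose that $\mu(K)=\mu(K')$ for some $K<K'$, and put $d=p(K')-p(K)\gg0$. Then $\theta_{xy}d_x=(1-\theta_{xy})d_y$ for all pairs, so $c_{xy}=\log d_x-\log d_y$ is separable. Thus, if $c$ is not separable, $T$ is strictly increasing by theorem~\ref{thm:direction}. Theorem~\ref{thm:magnitude} gives its range and the convergence of $\mu(K)$.

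\subsection{Proof of Theorem~\ref{thm:limits}}\label{pf:limits}

Let $\mu(K)\to\mu^*$ along a sequence $K\to+\infty$, and write $p=p(K)$. All prices tend to $+\infty$. By assumption~\ref{ass:matching}$(ii)$, $\log\mu_{xy}(K)=p_y+L_{xy}(-p_x-p_y,0)$. Hence
\begin{equation}\label{eq:ratio}
\frac{p_y}{p_x+p_y}=\theta_{xy}+\frac{\log\mu_{xy}(K)}{p_x+p_y}+o(1).
\end{equation}
Put $\tilde c_{xy}=c_{xy}+\log(p_y/p_x)$. Since $\log\mu_{xy}(K)$ is bounded above, \eqref{eq:ratio} gives $\limsup\tilde c_{xy}\leq0$. It also gives $\tilde c_{xy}\to0$ whenever $\mu^*_{xy}>0$. Any $\mu\in\mathcal M(n,m)$ has the same margins as $\mu^*$, so
\[
c\cdot(\mu-\mu^*)=\tilde c\cdot\mu-\tilde c\cdot\mu^* .
\]
The right side has a nonpositive upper limit. Therefore $\mu^*$ is a maximizer.

As $K\to-\infty$, all prices tend to $-\infty$. Under the corresponding hypothesis, \eqref{eq:ratio} holds again. It now gives $\liminf\tilde c_{xy}\geq0$, with limit zero on the support of $\mu^*$. The same identity shows that $\mu^*$ is a minimizer.

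\subsection{Proof of Theorem~\ref{thm:rigidity}}\label{pf:rigidity}

Step 1 proves sufficiency in parts $(i)$ and $(ii)$. Steps 2 to 5 prove necessity, and step 6 proves part $(iii)$.

\underline{Step 1: sufficiency.} Suppose that $|L_{xy}-L^0_{xy}|\leq N$ for all pairs, where $L^0$ is rescaled TU. Put $k_{xy}=\theta_{xy}\lambda_x=(1-\theta_{xy})\lambda_y$. Let $(a,b)$ and $(a',b')$ be equilibria for the same population, and put $\ell_{xy}=\log(\mu'_{xy}/\mu_{xy})$. Then
\begin{equation}\label{eq:nearTU}
\left|\frac{\ell_{xy}}{k_{xy}}-\frac{a'_x-a_x}{\lambda_x}-\frac{b'_y-b_y}{\lambda_y}\right|\leq\frac{2N}{k_{xy}} .
\end{equation}
Draw an arc from $x$ to $y$ if $\ell_{xy}>0$, and from $y$ to $x$ if $\ell_{xy}<0$. The numbers $|\mu'_{xy}-\mu_{xy}|$ form a circulation, so every arc lies on a simple directed cycle $C$. Add the expressions inside the absolute value in~\eqref{eq:nearTU} around $C$, each with the sign of $\ell_{xy}$. Every type on $C$ appears once with each sign, so the fixed effects cancel. This leaves
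\[
\sum_{xy\in C}\frac{|\ell_{xy}|}{k_{xy}}\leq2N\sum_{xy\in C}\frac1{k_{xy}} .
\]
Hence $R\leq2N(\max_{xy}k_{xy})\sum_{xy}1/k_{xy}$. The bound is finite, and it is zero if $N=0$.

\underline{Step 2: three cells approximately determine the fourth.} Assume from now on that $R<\infty$, and put $\rho=2R$. Take any pair and label it $22$. Choose one other type on each side and label it $1$. For $(r,s,t)\in\R^3$, define the \emph{configuration} $(a_1,a_2,b_1,b_2)$ by
\[
a_1-b_1=r,\qquad L_{11}(a_1,b_1)=0,\qquad L_{12}(a_1,b_2)=s,\qquad L_{21}(a_2,b_1)=t .
\]
The first two equations give $a_1=-L_{11}(0,-r)$ and $b_1=-L_{11}(r,0)$. The last two then determine $b_2$ and $a_2$. Set
\[
H_r(s,t)=L_{22}(a_2,b_2),\qquad H=H_0 .
\]
We record two consequences of assumption~\ref{ass:matching}$(i)$.

First, for fixed $r$, the maps $s\mapsto b_2$ and $t\mapsto a_2$ are increasing homeomorphisms of $\R$. So $H_r$ is continuous and increasing in both arguments.

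Second, every level set of every $L_{jk}$ is the graph of a decreasing homeomorphism of $\R$. So for fixed $(s,t)$, each of $a_1,a_2,-b_1,-b_2$ is an increasing homeomorphism of $\R$ as a function of $r$. In particular,
\begin{equation}\label{eq:onto}
\text{for fixed $(s,t)$, each difference $a_j-b_k$ takes every real value as $r$ varies.}
\end{equation}

Complete the configuration $(r,s,t)$ with zero fixed effects for the other types. The result is an equilibrium for the population given by its own margins. By lemma~\ref{lem:curve}, for any $r'$ that population also has an equilibrium with $a_1-b_1=r'$. Its four log match counts are
\[
\ell_{11},\qquad s+\ell_{12},\qquad t+\ell_{21},\qquad H_r(s,t)+\ell_{22},\qquad\text{where }|\ell_{jk}|\leq R .
\]
Subtract $\ell_{11}$ from its four fixed effects. By assumption~\ref{ass:matching}$(ii)$,
\[
H_{r'}(s+\ell_{12}-\ell_{11},\,t+\ell_{21}-\ell_{11})=H_r(s,t)+\ell_{22}-\ell_{11}.
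\]
Taking $r'=0$ and using monotonicity, we find that for all $r,s,t$,
\begin{equation}\label{eq:transfer}
H(s-\rho,t-\rho)-\rho\leq H_r(s,t)\leq H(s+\rho,t+\rho)+\rho .
\end{equation}

\underline{Step 3: the increments of $H$ are nearly constant.} For $j=1,2$ and $\eta\geq0$, let
\[
\omega_j(\eta)=\sup_{a,b}\,\big[L_{j2}(a,b+\eta)-L_{j2}(a,b)\big].
\]
By assumption~\ref{ass:matching}, $L_{j2}$ is $1$-Lipschitz in each argument. So $\omega_j$ is finite and continuous. It is zero at $0$, positive elsewhere, and unbounded. For $\sigma\geq0$, choose $\eta$ with $\omega_1(\eta)=\sigma$, and define $\Omega(\sigma)=\omega_2(\eta)$. In particular $\Omega(0)=0$.

The expression in brackets depends on $(a,b)$ only through $a-b$. By~\eqref{eq:onto}, we can therefore bring either increment arbitrarily close to its supremum by choosing $r$, whatever the other two coordinates of the configuration. Note also that raising $b_2$ leaves $r$, $L_{11}$ and $L_{21}$ unchanged.

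Fix $(s,t)$ and $\epsilon>0$. Choose $r$ so that, at the configuration $(r,s+\rho,t+\rho)$, raising $b_2$ by $\eta$ raises $L_{22}$ by at least $\Omega(\sigma)-\epsilon$. It raises $L_{12}$ by at most $\sigma$. Hence
\[
H_r(s+\rho+\sigma,t+\rho)\geq H_r(s+\rho,t+\rho)+\Omega(\sigma)-\epsilon .
\]
Applying~\eqref{eq:transfer} to both sides and letting $\epsilon\to0$ gives
\begin{equation}\label{eq:lower}
H(s+\sigma+2\rho,t+2\rho)\geq H(s,t)+\Omega(\sigma)-2\rho .
\end{equation}
Next choose $r$ so that, at the configuration $(r,s-\rho,t-\rho)$, raising $b_2$ by $\eta$ raises $L_{12}$ by at least $\sigma-\epsilon$. It raises $L_{22}$ by at most $\Omega(\sigma)$. Hence
\[
H_r(s-\rho+\sigma-\epsilon,t-\rho)\leq H_r(s-\rho,t-\rho)+\Omega(\sigma).
\]
By~\eqref{eq:transfer} and the continuity of $H$,
\begin{equation}\label{eq:upper}
H(s+\sigma-2\rho,t-2\rho)\leq H(s,t)+\Omega(\sigma)+2\rho .
\end{equation}
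Repeat the last argument with $a_2$ in place of $b_2$ and $L_{21}$ in place of $L_{12}$. It gives a finite function $\Omega'$ with $\Omega'(0)=0$ such that
\begin{equation}\label{eq:upper2}
H(s-2\rho,t+\sigma-2\rho)\leq H(s,t)+\Omega'(\sigma)+2\rho .
\end{equation}

Use~\eqref{eq:upper} and then~\eqref{eq:upper2}, both with $\sigma=6\rho$, to go from $(s,t)$ to $(s+4\rho,t-2\rho)$ and on to $(s+2\rho,t+2\rho)$. For all $(s,t)$, we obtain
\[
0\leq H(s+2\rho,t+2\rho)-H(s,t)\leq C_1,\qquad C_1=\Omega(6\rho)+\Omega'(6\rho)+4\rho .
\]
This bound removes the shifts from~\eqref{eq:lower} and~\eqref{eq:upper}. With $C_2=C_1+2\rho$,
\begin{equation}\label{eq:increments}
|H(s+\sigma,t)-H(s,t)-\Omega(\sigma)|\leq C_2\qquad\text{for all $s,t$ and all $\sigma\geq0$.}
\end{equation}
If $R=0$, then $C_2=0$.

\underline{Step 4: the frontiers are nearly straight.} Subtract two instances of~\eqref{eq:increments} with the same $s,\sigma$ and different values of $t$. Since $s\mapsto b_2$ and $t\mapsto a_2$ are bijections, we get
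\[
|L_{22}(a',b')-L_{22}(a',b)-L_{22}(a,b')+L_{22}(a,b)|\leq2C_2
\]
for all $a,a',b,b'$. Let $g(\xi)=L_{22}(\xi,0)-L_{22}(0,0)$, so that $L_{22}(a,b)=L_{22}(0,0)+b+g(a-b)$. Taking $a=b=0$, $a'=\xi$ and $b'=-\xi'$ yields
\[
|g(\xi+\xi')-g(\xi)-g(\xi')|\leq2C_2\qquad\text{for all }\xi,\xi'\in\R .
\]
The theorem of \citet{Hyers} states that, for any $g:\R\to\R$ satisfying this inequality, the limit $A(\xi)=\lim_k2^{-k}g(2^k\xi)$ exists, is additive, and satisfies $|g-A|\leq2C_2$. Here $A$ is nondecreasing because $g$ is, so $A(\xi)=\theta_{22}\xi$ for some $\theta_{22}$. Thus
\[
|L_{22}(a,b)-L_{22}(0,0)-\theta_{22}a-(1-\theta_{22})b|\leq2C_2 .
\]
As $L_{22}$ is increasing and onto in each argument, $0<\theta_{22}<1$. The pair $22$ was arbitrary. So $L$ is within a bounded distance of a linear model $L^0$, and $L=L^0$ if $R=0$.

\underline{Step 5: the rates of transfer are separable.} By step 4, theorem~\ref{thm:limits} applies to $L$ with the slopes of $L^0$. Suppose that $c$ is not separable. Then $c_{xy}+c_{x'y'}-c_{xy'}-c_{x'y}\neq0$ for some four types. At any positive matching, moving a little mass around this block raises $c\cdot\mu$. So every maximizer has a zero entry. Fix any population. By compactness and theorem~\ref{thm:limits}, some entry of $\mu(K)$ tends to zero along a sequence $K\to+\infty$. This contradicts $R<\infty$. Hence $L^0$ is rescaled TU, which completes parts $(i)$ and $(ii)$.

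\underline{Step 6: convex bargaining sets.} If $R<\infty$ and every $L_{xy}$ is concave, then each $L_{xy}-L^0_{xy}$ is a bounded concave function on $\R^2$, and so is constant. The model is therefore rescaled TU, and $R=0$.

\subsection{Proof of Corollary~\ref{cor:choice}}\label{pf:choice}

\underline{Step 1: the assumptions hold.} The agents are the types $i=(\beta,\varepsilon)$, and $\nu$ is their law. Let $S^i(u)=e_z$, where $z$ is the first maximizer of $u_z+\varepsilon_z$. This is a bounded additive system, measurable in $(i,u)$. Ties have probability zero at each $\delta$, so assumption~\ref{ass:agents}$(b)$ holds with $p=\delta$, $Q=\sigma$ and $q=s$. Continuity, balance and weak substitutes for $\sigma$ follow.

Suppose that all $\delta_z$ outside a nonempty $B\subsetneq\Z$ rise strictly. For each $\beta$, consumers with $\varepsilon$ in some nonempty open set leave $B$, and no consumer enters it. This gives assumption~\ref{ass:aggregate}$(ii)$. The share of $B$ tends to $0$ or $1$ as those $\delta_z$ tend to $+\infty$ or $-\infty$, which gives assumption~\ref{ass:aggregate}$(iii)$. Lemma~\ref{lem:curve} now applies, and $T(K)=\E\log\beta_{\zeta_K}$.

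\underline{Step 2: the bounds on the index.} Every attainable allocation is an assignment. Conversely, let $\zeta$ be an assignment, and put
\[
I_N=\Big\{\max_z\varepsilon_z-\min_z\varepsilon_z<N\min_z\beta_z\Big\},\qquad\eta_N=1-\nu(I_N)\to0 .
\]
A consumer in $I_N$ chooses any prescribed good $z$ at the personal prices $Ne_z$. Give the consumers outside $I_N$ the equilibrium prices for $K=0$, so that they choose according to $\zeta_0$.

Both $\zeta$ and $\zeta_0$ have shares $s$. So within $I_N$, the masses that they assign to any good differ by at most $\eta_N$. Since $\nu$ is atomless, we can modify $\zeta$ on a subset of $I_N$ of measure at most $|\Z|\eta_N$ to make these masses equal. Using the modified rule on $I_N$ and $\zeta_0$ elsewhere gives an attainable allocation. It differs from $\zeta$ on a set whose measure tends to zero, so its index tends to $\E\log\beta_\zeta$ by integrability. Hence $\underline T$ and $\overline T$ are the infimum and supremum over all assignments.

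\underline{Step 3: parts $(i)$ and $(ii)$.} If all ratios $\beta_z/\beta_0$ are constant, all assignments have the same index, and corollary~\ref{cor:inversion} gives $(i)$. Otherwise, let $K<K'$ and let $d\gg0$ be the change in $\delta$. With positive probability, $\beta$ is such that $\beta_{z'}d_{z'}>\beta_zd_z$ for some $z,z'$. For such a $\beta$, there is a nonempty open set of $\varepsilon$ for which $z$ is the unique best good at $K$ and beats $z'$ by less than $\beta_{z'}d_{z'}-\beta_zd_z$. These consumers do not choose $z$ at $K'$. By theorem~\ref{thm:direction}, $T$ is strictly increasing. Theorem~\ref{thm:magnitude} and step 2 give its range.

\underline{Step 4: part $(iii)$.} Consider the convex function $v\mapsto\E\max_z(\log\beta_z+v_z)-s\cdot v$. It is unchanged when a constant is added to all coordinates. Since $s\gg0$, it is coercive on $\{v_0=0\}$, so it has a minimizer $v$. Ties have probability zero, so the function is differentiable. The first-order condition says that $\zeta^+=\arg\max_z(\log\beta_z+v_z)$ is an assignment.

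Let $G$ be the gap between the largest and second largest of the numbers $\log\beta_z+v_z$. It is positive almost surely. Every assignment $\zeta$ has $\E v_\zeta=s\cdot v$, so
\[
\E\log\beta_{\zeta^+}-\E\log\beta_\zeta\geq\E\big[G\,1_{\{\zeta\neq\zeta^+\}}\big].
\]
Thus $\zeta^+$ has index $\overline T$. For $\zeta=\zeta_K$, the left side tends to zero by theorem~\ref{thm:magnitude}. Therefore $\Pr(\zeta_K\neq\zeta^+)\to0$.

\end{document}
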